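\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb R}
\newcommand{\bu}{\bar u}
\newcommand{\bc}{\mathbf c}
\newcommand{\pp}{\mathsf p}
\newcommand{\uu}{\mathsf u}
\newcommand{\mm}{\mathfrak m}
\newcommand{\fg}{\mathfrak g}
\newcommand{\app}{\mathrm{app}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Null controllability at generic positions for a two-dimensional Navier--Stokes--rigid disk system with controls acting only on the disk}
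\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rigid disk moves in a viscous incompressible fluid inside a bounded, simply connected planar container with analytic boundary. The only controls are a force and a torque applied to the disk. We prove that the fluid and the disk can be brought exactly to rest in finite time, with the disk at any prescribed position that satisfies an explicit nondegeneracy condition. This condition holds for almost every pair (radius, position). In a circular container it holds for every radius and every position other than the centre. The initial velocity is of arbitrary size in $H^1$, and the initial position is any one from which the disk can reach the target without touching the wall. The control time depends on the data, and can be taken arbitrarily small for data close to the target.
\end{abstract}

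\noindent{\bf Keywords.} Fluid-structure interaction, null controllability, Navier--Stokes equations, boundary layers\\
\noindent{\bf AMS subject classifications.} 93B05, 35Q30, 74F10, 76D10, 76D55.

\tableofcontents

\section{Introduction and main result}
We study whether a viscous fluid can be stopped in finite time by moving a rigid body immersed in it. Throughout, $\Omega\subset\R^2$ is a bounded, simply connected domain with real-analytic boundary. The body is a disk of radius $a$. Its centre $h$ belongs to
$$
\Omega_a=\{h\in\Omega\ ;\ \dist(h,\partial\Omega)>a\},
$$
and the fluid occupies $\mc F(h)=\Omega\setminus\overline{B(h,a)}$. The control problem is
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
\partial_t u+(u\cdot\nabla)u-\Delta u+\nabla p=0,\quad \dive u=0, & x\in\mc F(h(t)),\\[1mm]
u=0, & x\in\partial\Omega,\\[1mm]
u=h'(t)+\omega(t)(x-h(t))^\perp, & x\in\partial B(h(t),a),\\[1mm]
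m_S\,h''=-\int_{\partial B(h,a)}\mathbb T\mathbf n+g(t),\\[2mm]
J_S\,\omega'=-\int_{\partial B(h,a)}(x-h)^\perp\cdot\mathbb T\mathbf n+g_\omega(t),\\[2mm]
u(0)=u_0,\quad h(0)=h_0,\quad h'(0)=\ell_0,\quad\omega(0)=\omega_0.
\end{array}\right.
\end{equation}
Here $x^\perp=(-x_2,x_1)$, $\mathbb T=\nabla u+\nabla u^\top-pI$, the unit normal $\mathbf n$ points out of the fluid, and $m_S,J_S>0$. The controls are the force $g$ and the torque $g_\omega$, that is, three real functions of time.

With a control distributed in an open subset of the fluid, local null controllability of fluid-rigid body systems is due to Imanuvilov and Takahashi \cite{IT} and Boulakia and Osses \cite{BO} in dimension 2, and to Boulakia and Guerrero \cite{BG} in dimension 3. See also \cite{Kol} for the control of the body alone. For a fluid without a body, global results with interior or boundary controls are given in \cite{CMS} and in the recent preprints \cite{R1,R2}. Approximate controllability by degenerate forces is studied in \cite{AS,NR}.

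Less is known when the control acts on the structure. In dimension larger than 1, the results we know concern stabilization. The closest one is by Takahashi, Tucsnak and Weiss \cite{TTW}, who attach a spring and a damper to a rigid ball and obtain convergence to rest as $t\to\infty$; see \cite{Ray} for a beam. Exact results are available for the one-dimensional model of V\'azquez and Zuazua \cite{VZ}, a point mass in a viscous Burgers fluid on $(0,1)$. C\^indea, Micu, Roven\c ta and Tucsnak \cite{CMRT} showed that a force on the mass can stop this system at any irrational algebraic position. Ramaswamy, Roy and Takahashi then made the time independent of the data:

\begin{Theorem}[\cite{RRT}]\label{thRRT}
In the Burgers-particle system, let $h_T\in(0,1)$ and $\varepsilon>0$. There is a time $T$ in which every initial state of finite energy can be brought to rest by a force in $L^2(0,T)$ acting on the particle, the final position being within $\varepsilon$ of $h_T$.
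\end{Theorem}

Both works rely on the null controllability of the system linearized at rest. This property is lost in dimension 2. The eigenvalues then satisfy $\sum1/\lambda_j=\infty$, and by M\"untz's theorem no finite number of inputs is sufficient (see \cite[Chapter IV]{AI}). We show that the nonlinear system \eqref{sys} is nevertheless null controllable.

The final positions are described by the potential flow past the disk. For $h\in\Omega_a$ and $e\in\R^2$, let $\Psi^e$ be the harmonic function in $\mc F(h)$ such that
\begin{equation}\label{potential}
\Psi^e=0\ \text{ on }\partial B(h,a),\qquad \Psi^e-e^\perp\cdot x\ \text{ is constant on }\partial\Omega,\qquad\int_{\partial B(h,a)}\partial_r\Psi^e=0,
\end{equation}
where $(r,\theta)$ are polar coordinates centred at $h$. The function
$$
U^e(\theta)=\partial_r\Psi^e|_{r=a}=\sum_{n\in\mathbb Z}U^e_n\,e^{in\theta}
$$
is the speed at which a perfect fluid slips along a disk translating with velocity $e$. With $(e_1,e_2)$ the canonical basis, we set
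\begin{equation}\label{defS}
\mc S_a=\left\{h\in\Omega_a\ ;\ \exists C>0\ \ \forall n\geq1,\ \ |U_n^{e_1}|+|U_n^{e_2}|\geq(n+1)^{-Cn}\right\}.
\end{equation}
Initial data are called \emph{compatible} if $h_0\in\Omega_a$ and if $u_0\in H^1(\mc F(h_0))$ is divergence free, vanishes on $\partial\Omega$, and equals $\ell_0+\omega_0(x-h_0)^\perp$ on $\partial B(h_0,a)$.

\begin{Theorem}\label{main}
Let $\Omega$ be bounded and simply connected with real-analytic boundary, let $a>0$ and let $h_1\in\mc S_a$.
\begin{enumerate}
\item[(i)] For all compatible initial data such that $h_0$ and $h_1$ lie in the same connected component of $\Omega_a$, there exist $T>0$ and $(g,g_\omega)\in L^2(0,T;\R^3)$ for which \eqref{sys} has a strong solution on $[0,T]$ satisfying
\begin{equation}\label{goal}
h(T)=h_1,\qquad h'(T)=0,\qquad\omega(T)=0,\qquad u(T,\cdot)=0.
\end{equation}
\item[(ii)] For every $T>0$ there is $\delta>0$ such that \eqref{goal} can be achieved at time $T$ for all compatible data with $\|u_0\|_{H^1}+|h_0-h_1|+|\ell_0|+|\omega_0|\leq\delta$.
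\end{enumerate}
\end{Theorem}

\begin{Theorem}\label{thS}
For almost every $a>0$, the set $\mc S_a$ has full measure in $\Omega_a$. If $\Omega$ is a disk, then for every $a>0$ the set $\mc S_a$ contains all the points of $\Omega_a$ other than the centre of $\Omega$.
\end{Theorem}

For these radii the system can therefore be stopped arbitrarily close to any accessible position, as in dimension 1. In contrast with Theorem \ref{thRRT}, our time in (i) depends on the data. We do not know whether it can be chosen uniformly, or whether the torque can be dispensed with.

As in \cite{RRT}, we prescribe the motion of the body and read the controls from Newton's laws afterwards. The main point is the following mechanism. A disk that spins quickly back and forth drags only a thin layer of fluid. In any container, this flow solves the Navier--Stokes equations up to an exponentially small error, and it disappears when the spinning stops. A small translation creates the slip profile $U^e$, and each interaction with the spinning layer differentiates this profile once in $\theta$. When $h_1\in\mc S_a$, these derivatives are rich enough to cancel all the Stokes modes below $\mu$ at a cost $e^{\mu^{0.9}}$. Dissipation of the other modes outweighs this cost.

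Several ingredients are borrowed. Linearizing around a flow that starts and ends at rest is Coron's return method \cite{Coron}, and alternating control with dissipation is due to Lebeau and Robbiano \cite{LR}. The creation of new directions by the convective term is in the spirit of \cite{AS}; in an oscillating layer it is the classical steady streaming effect \cite{Sch}. Boundary layers that fade quickly because their moments vanish are used in \cite{CMS}. The determinant argument of Section \ref{secgreedy} is a familiar device in online optimization, see \cite{AK}.

Section \ref{secpre} collects notation and known results. In Section \ref{secproof} we deduce Theorem \ref{main} from a linear result, which is stated and proved in Section \ref{seclin}. That proof uses an observation estimate established in Section \ref{seclayer}. Theorem \ref{thS} is proved in Section \ref{secS}.

\section{Preliminaries}\label{secpre}
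\begin{Def}
A strong solution of \eqref{sys} on $[0,T]$ consists of $h\in H^2(0,T)$ with $h([0,T])\subset\Omega_a$, of $\omega\in H^1(0,T)$, and of
$$
u\in L^2(0,T;H^2)\cap H^1(0,T;L^2)\cap C([0,T];H^1),\qquad\nabla p\in L^2(0,T;L^2),
$$
satisfying \eqref{sys} almost everywhere or in the sense of traces. The spaces on $\mc F(h(t))$ are defined by a change of variables to a fixed domain, as in \cite{Tak}. We denote by $\|(u,p)\|_X$ the sum of the four norms above.
\end{Def}

Strong solutions are unique for given data and controls \cite{Tak}. We use the classical global solvability of the two-dimensional Navier--Stokes equations in a domain whose smooth motion is prescribed (see \cite{Bock,IW}, and \cite{Tak} for the estimates in the present geometry).

\begin{Proposition}\label{wp}
Let $h\in C^\infty([0,T];\Omega_a)$ and $\omega\in C^\infty([0,T])$, and assume that $(u_0,h(0),h'(0),\omega(0))$ is compatible. Then the first three lines of \eqref{sys} have a unique solution with $u(0)=u_0$ and $\|(u,p)\|_X<\infty$.
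\end{Proposition}

Whenever $(u,p,h,\omega)$ has the regularity of a strong solution and satisfies the first three lines of \eqref{sys}, the next two lines define controls $g,g_\omega$, which are in $L^2(0,T)$ by the trace theorem. It is thus enough to construct $h$ and $\omega$.

Until the end of Section \ref{seclayer} we assume, after a translation and a scaling, that $a=1$ and $h_1=0\in\mc S_1$. We write $\mc F=\mc F(0)$ and $\Gamma=\partial B(0,1)$, and fix a small $d\in(0,1/4)$ with $\overline{B(0,1+4d)}\subset\Omega$. The letter $\mu$ denotes a large integer, and all estimates involving $\mu$ are meant for $\mu$ large enough. Positive constants $C,c$ may change from line to line. They never depend on $\mu$ or on the running indices.

Let $\mc V$ be the space of divergence-free fields in $H^1_0(\mc F)$, let $\mc H$ be its closure in $L^2$, with norm $\|\cdot\|$, and let $A$ be the Stokes operator in $\mc H$. Let $E_\mu$ be the span of the eigenfunctions with eigenvalue at most $\mu$. Then $\dim E_\mu\leq C\mu$. By elliptic regularity, any fixed $C^k$ norm is bounded on $E_\mu$ by $\mu^{C}\|\cdot\|$.

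\begin{Theorem}[{\cite[Theorem 3.1]{CSL}}]\label{spectral}
For every nonempty open set $\mc O\subset\mc F$ there is $C$ such that $\|\varphi\|\leq Ce^{C\sqrt\mu}\|\varphi\|_{L^2(\mc O)}$ for all $\varphi\in E_\mu$.
\end{Theorem}

We also use the two-constants theorem. If $\mc D\subset\mathbb C^k$ is open and connected, $K\subset\mc D$ is compact and $B\subset\mc D\cap\R^k$ is a real ball, there is $c\in(0,1)$ such that every bounded holomorphic function on $\mc D$ satisfies
\begin{equation}\label{two}
\sup_K|F|\leq\big(\sup_B|F|\big)^c\big(\sup_{\mc D}|F|\big)^{1-c}.
\end{equation}

A \emph{swirl} is a smooth field $\bu=v(t,r)e_\theta$ on $\overline{\mc F}$ that vanishes for $r\geq1+d$. It satisfies $(\bu\cdot\nabla)\bu+\nabla\bar p=0$ with $\bar p=-\int_r^\infty v^2\,dr/r$. We put
\begin{equation}\label{defL}
\mc L_{\bu}z=(\bu\cdot\nabla)z+(z\cdot\nabla)\bu
=\frac vr\big(\partial_\theta z_r-2z_\theta\big)e_r+\Big(\frac vr\partial_\theta z_\theta+\big(\partial_rv+\frac vr\big)z_r\Big)e_\theta .
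\end{equation}
The system linearized around $\bu$, with input $\bc=(\xi,\omega)$, is
\begin{equation}\label{lin}
\left\{
\begin{array}{ll}
\partial_tw-\Delta w+\nabla q+\mc L_{\bu}(w-\xi')=0,\quad\dive w=0&\text{in }\mc F,\\[1mm]
w=\xi'+\omega x^\perp\ \text{ on }\Gamma,\qquad w=0\ \text{ on }\partial\Omega,\qquad w(0)=w_0.
\end{array}\right.
\end{equation}
Here $\xi(t)\in\R^2$ is the displacement of the disk and $\omega(t)$ is its additional angular velocity. Suppose that $\|\bu\|_{C^2}\leq2$ and that the time interval has length at most 1. Maximal regularity for the Stokes system gives, if a source $F$ is added to the first equation,
\begin{equation}\label{maxreg}
\|(w,q)\|_X\leq C\big(\|w_0\|_{H^1}+\|\bc\|_{C^2}+\|F\|_{L^2(L^2)}\big).
\end{equation}

\section{Proof of Theorem \ref{main}}\label{secproof}
The proof uses Theorem \ref{thlin} below and consists of five steps.

\medskip\noindent\underline{Step 1: Moving the disk to the target.} In case (i), choose a smooth path $h:[0,1]\to\Omega_1$ and a smooth $\omega$ that match the initial data and vanish near $t=1$. Proposition \ref{wp} provides the fluid velocity, and $u(1)\in\mc V$.

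\medskip\noindent\underline{Step 2: Decay of the fluid velocity.} We keep the disk at rest. The energy identity gives $\int_1^\infty\|\nabla u\|^2dt<\infty$, so $\|u(t)\|_{H^1}$ is as small as we wish at some later time. Hence (i) follows from (ii).

\medskip\noindent\underline{Step 3: Comparison with the linearized system.} Let $\chi_0\in C_c^\infty(B(0,1+3d))$ equal 1 on $B(0,1+2d)$, and let $\nabla^\perp=(-\partial_2,\partial_1)$. For small $\xi\in\R^2$, let $Y_\xi$ be the time-one flow of $-\nabla^\perp(\chi_0\,\xi^\perp\cdot x)$. It preserves area, equals $x+\xi$ for $r\leq1+d$, and is the identity near $\partial\Omega$. For $h(t)=\xi(t)$, the unknowns $\tilde u=(DY_\xi)^{-1}u\circ Y_\xi$ and $\tilde p=p\circ Y_\xi$ satisfy in $\mc F$
$$
\partial_t\tilde u+((\tilde u-\xi')\cdot\nabla)\tilde u-\Delta\tilde u+\nabla\tilde p=\mc N(\xi,\tilde u,\tilde p),\qquad\dive\tilde u=0.
$$
The right-hand side is a sum of terms $\xi\,\nabla^k\tilde u$ $(k\leq2)$, $\xi\,\nabla\tilde p$, $\xi'\nabla^k\tilde u$ $(k\leq1)$ and $\tilde u\otimes\tilde u$. Their coefficients are smooth in $(x,\xi)$ and vanish for $r\leq1+d$. In particular $\mc N$ does not see swirls or their pressures.

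Consider a time interval of length at most 1. Let $\bu=ve_\theta$ be a swirl with $\bu(0)=0$ and $\|\bu\|_{C^2}\leq1$, and let $(w,q)$ solve \eqref{lin}. Give the disk the position $\xi$ and the angular velocity $v(t,1)+\omega$. Then $(\tilde u,\tilde p)=(\bu+w+z,\bar p+q+\pi)$ solves the fluid equations if $(z,\pi)$ solves \eqref{lin} with zero data, zero input, and source
$$
-(\partial_t-\Delta)\bu-((w+z-\xi')\cdot\nabla)(w+z)+\mc N(\xi,w+z,q+\pi).
$$
The last two terms are quadratic. Set $\varepsilon_1=\|w_0\|_{H^1}+\|\bc\|_{C^2}$ and $\varepsilon_2=\|(\partial_t-\Delta)\bu\|_{L^\infty}$. If both are small, \eqref{maxreg} and the contraction principle give such a solution, with
\begin{equation}\label{nonlin}
\|(z,\pi)\|_X\leq C(\varepsilon_1^2+\varepsilon_2).
\end{equation}

\medskip\noindent\underline{Step 4: One control stage.} Suppose that the disk is at rest at $0$ and that $\|u_0\|_{H^1}\leq e^{-\mu^{0.92}}$. Take $\bu$ and $\bc$ from Theorem \ref{thlin} with $w_0=u_0$, and extend them by zero to $[0,\mu^{-0.05}]$. Then $\varepsilon_1\leq Ce^{\mu^{0.9}-\mu^{0.92}}$ and $\varepsilon_2\leq e^{-\mu}$. After time $1/\mu$, the field $w$ is a free Stokes flow orthogonal to $E_\mu$. At time $\mu^{-0.05}$ the disk is again at rest at $0$, and by \eqref{nonlin}
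\begin{equation}\label{stage}
\|u(\mu^{-0.05})\|_{H^1}\leq C\left(e^{-\mu^{0.95}}+e^{2\mu^{0.9}-2\mu^{0.92}}+e^{-\mu}\right)\leq e^{-(2\mu)^{0.92}},
\end{equation}
because $2^{0.92}<2$. During this stage, $\|(\tilde u,\tilde p)\|_X$ and the $C^2$ norms of the position and of the angular velocity are at most $C/\mu$.

\medskip\noindent\underline{Step 5: Iteration.} We prove (ii). Since the system can stay at rest, we may assume $T\leq1$. Let $\mu_j=2^j\mu_0$, with $\mu_0$ so large that Step 4 applies and $\sum_j\mu_j^{-0.05}\leq T/2$. On $[0,T/2]$ we bring the disk to rest at $0$, with $\xi$ cubic and $\omega$ affine. Step 3 with $\bu=0$ gives $\|u(T/2)\|_{H^1}\leq C\delta$, which is at most $e^{-\mu_0^{0.92}}$ for small $\delta$. By \eqref{stage} we can then apply Step 4 with $\mu_0,\mu_1,\dots$ in succession. The norms of the stages are summable. They therefore form a strong solution on a closed interval $[0,T']$, with $T'\leq T$, that satisfies \eqref{goal} at $T'$. We extend it by zero. \qed

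\section{The system linearized around a spinning disk}\label{seclin}
\begin{Theorem}\label{thlin}
For every large integer $\mu$ there is a swirl $\bu$, compactly supported in time in $(0,1/\mu)$, with $\|\bu\|_{C^2}\leq1/\mu$ and $\|(\partial_t-\Delta)\bu\|_{L^\infty}\leq e^{-\mu}$, that has the following property. For every $w_0\in\mc V$ there is $\bc\in C_c^\infty((0,1/\mu);\R^3)$ such that $\|\bc\|_{C^2}\leq4e^{\mu^{0.9}}\|w_0\|$ and the solution of \eqref{lin} satisfies $w(1/\mu)\perp E_\mu$.
\end{Theorem}

\subsection{Stokes flows near the disk}
Write $\varphi\in\bigcap_kD(A^k)$ as $\varphi=\nabla^\perp\phi$ with $\phi=0$ on $\Gamma$. Then $\varphi_\theta=\partial_r\phi$ and $\varphi_r=-\partial_\theta\phi/r$. We define
$$
\tau[\varphi]=\partial_r^2\phi|_\Gamma,\qquad\sigma[\varphi]=\partial_r^3\phi|_\Gamma,\qquad
|\varphi|_*=\max_{|n|\leq\mu^{0.7}}\max(|\tau_n|,|\sigma_n|),
$$
where the index $n$ denotes the Fourier coefficient in $\theta$. Since $A\varphi=0$ on $\Gamma$, the field $\Delta\varphi$ coincides there with a gradient and has zero circulation. This reads
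\begin{equation}\label{mean}
\sigma_0=-\tau_0.
\end{equation}

If $A\varphi=\lambda\varphi$, then $\Delta_n^2\phi_n+\lambda\Delta_n\phi_n=0$, where $\Delta_n=\partial_r^2+r^{-1}\partial_r-n^2r^{-2}$. Let $\Phi_n(r,\lambda)$ and $\tilde\Phi_n(r,\lambda)$ be the solutions of this equation with Cauchy data $(0,0,1,0)$ and $(0,0,0,1)$ at $r=1$. Then
\begin{equation}\label{rep}
\phi_n=\tau_n\Phi_n(\cdot,\lambda)+\sigma_n\tilde\Phi_n(\cdot,\lambda).
\end{equation}

\begin{Lemma}\label{eig}
(a) The functions $\Phi_n,\tilde\Phi_n$ are holomorphic for $|r-1|<1/2$ and $\lambda\in\mathbb C$. They and their first three $r$-derivatives are bounded by $\nu e^{C\nu|r-1|}$, where $\nu=1+|n|+|\lambda|^{1/2}$.

(b) If $A\varphi=\lambda\varphi$, $\|\varphi\|=1$ and $|n|\geq C(1+\sqrt\lambda)$, then $\|\phi_n\|_{C^3([1,1+d])}\leq C(1+\lambda)^Ce^{-c|n|}$.
\end{Lemma}
\begin{proof}
(a) For a solution $\Phi$, the vector $Z=(\nu^3\Phi,\nu^2\Phi',\nu\Phi'',\Phi''')$ satisfies $|Z'|\leq C\nu|Z|$. We conclude by Gronwall's lemma.

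(b) Let $N(\rho)=\sum_{k\leq2}n^{4-2k}\int_1^\rho|\phi_n^{(k)}|^2dr$ and $F=\phi_ne^{in\theta}$. Given $K\geq1$, take a cutoff $\chi_1(r)$ that equals 1 for $r\leq\rho$, vanishes for $r\geq\rho+K/|n|$, and satisfies $|\chi_1^{(k)}|\leq C(|n|/K)^k$. Since $\chi_1F\in H^2_0$ and $|n|\geq2$, we have
$$
\|\Delta(\chi_1F)\|^2=\|\nabla^2(\chi_1F)\|^2\geq cN(\rho).
$$
Testing $\Delta^2F+\lambda\Delta F=0$ against $\chi_1^2\overline F$ therefore gives
$$
N(\rho)\leq C\big(K^{-1}+\lambda n^{-2}\big)N(\rho+K/|n|).
$$
The factor is at most $1/2$ if $K$ and $n^2/\lambda$ are large. We iterate $\lfloor d|n|/K\rfloor$ times, starting from $\rho=1+d$. Interpolation with the polynomial bound on $\|\phi\|_{H^6}$ finishes the proof.
\end{proof}

\begin{Lemma}\label{free}
Let $T=1/\mu$, let $\varphi^T\in E_\mu$ with $\|\varphi^T\|=1$, and set
$$
\varphi^0(t)=e^{-(T-t)A}\varphi^T,\qquad\mm=\max_{[0,T]}|\varphi^0(t)|_*.
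$$
Then:
\begin{enumerate}
\item[(a)] $\mm\geq e^{-\mu^{0.65}}$;
\item[(b)] $|\varphi^0(t)|_*\geq\mm/2$ on a subinterval of $[0,T]$ of length $\mu^{-4}$;
\item[(c)] $|\varphi^0|+|\nabla\varphi^0|\leq\mu^C\mm$ for $t\in[0,T]$ and $1\leq r\leq1+\mu^{-2}$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $F(t)$ be $\tau_n[\varphi^0(t)]$ or $\sigma_n[\varphi^0(t)]$, with $|n|\leq\mu^{0.7}$. On $[0,T]$ we have $|F|\leq\mm$, and $|F^{(k)}|\leq\mu^{C+k}$ for all $k$. Let $K\in[\mu^{0.5},\mu^{0.8}]$ be an integer and let $F_0$ be the Taylor polynomial of $F$ of degree $4K$. Then $|F^{(k)}-F_0^{(k)}|\leq\mu^{C+k}/(4K-k)!$, and Markov's inequality gives $\sup|F_0^{(k)}|\leq(32\mu K^2)^k\sup|F_0|$. Hence
\begin{equation}\label{markov}
|F^{(k)}|\leq\mu^{3k}\mm+\mu^ke^{-K}\qquad(0\leq k\leq K).
\end{equation}
Expand $\Phi_n=\sum_k\lambda^k\Phi_{n,k}(r)$, and likewise $\tilde\Phi_n$. By \eqref{rep}, the stream function of $\varphi^0$ satisfies
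\begin{equation}\label{side}
\phi^0_n(t,r)=\sum_{k\geq0}\Phi_{n,k}(r)\,\partial_t^k\tau_n+\tilde\Phi_{n,k}(r)\,\partial_t^k\sigma_n .
\end{equation}

(a) Let $|n|\leq\mu^{0.55}$. Lemma \ref{eig}(a) and Cauchy's estimate on $|\lambda|=3\mu$ bound the coefficients in \eqref{side} by $(3\mu)^{-k}e^{C\mu^{0.55}}$ in $C^2([1,1+d])$. We use \eqref{markov} for $k\leq K=\lceil\mu^{0.6}\rceil$, the bound $\mu^{C+k}$ for $k>K$, and Lemma \ref{eig}(b) for $|n|>\mu^{0.55}$. This gives
$$
\|\varphi^T\|_{L^2(1<r<1+d)}\leq\mu^{3K}\mm+e^{-c\mu^{0.55}}.
$$
By Theorem \ref{spectral} the left-hand side is at least $e^{-C\sqrt\mu}$, and (a) follows.

(b) Take now $K=\lceil\mu^{0.7}\rceil$, so that $e^{-K}\leq\mm$. Then \eqref{markov} gives $|F'|\leq2\mu^3\mm$, which proves (b).

(c) For $r\leq1+\mu^{-2}$ and $|n|\leq\mu^{0.7}$, Cauchy's estimate on $|\lambda|=\mu^4$ bounds the coefficients in \eqref{side} by $C\mu^{2-4k}$ in $C^2$. With $K$ as in (b), these harmonics contribute at most $\mu^C\mm$. The others contribute at most $\mu^Ce^{-c\mu^{0.7}}\leq\mm$.
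\end{proof}

\subsection{Proof of Theorem \ref{thlin}}\label{secgreedy}
Let $t_*=\mu^{-8}$, and let $b\geq1$ be a constant chosen below. A swirl is \emph{admissible} if it has compact support in $\{0<t<t_*/2,\ 1\leq r\leq1+\mu^{-2}\}$ and
$$
\|\bu\|_{C^2}\leq\mu^{-b},\qquad\|(\partial_t-\Delta)\bu\|_{L^\infty}\leq e^{-\mu}.
$$
An input is \emph{admissible} if $\bc\in C_c^\infty((0,t_*/2);\R^3)$ and $\|\bc\|_{C^2}\leq1$. We write $W(\bu,\bc)=w(t_*)$, where $w$ solves \eqref{lin} with $w_0=0$. The following result is proved in Section \ref{seclayer}.

\begin{Proposition}\label{key}
Fix $b\geq1$ and let $\mu$ be large. Let $\varphi^*\in\mc H$ satisfy $\|\varphi^*\|\leq2$ and
\begin{equation}\label{hyp}
|\langle W(\bu,\bc),\varphi^*\rangle|\leq e^{-\mu^{0.9}}\quad\text{for all admissible $\bu$ and $\bc$.}
\end{equation}
Then $|e^{-t_*A}\varphi^*|_*\leq e^{-\mu^{0.7}}$.
\end{Proposition}

Let $T=1/\mu$ and $t_i=T-it_*$. The $\mu^7$ intervals $I_i=[t_i,t_{i-1}]$ cover $[0,T]$ and are numbered from right to left. On each $I_i$ we shall place a time translate of an admissible pair $(\bu_i,\bc_i)$, and we let $\bu$ be the sum of the translated swirls. For $\varphi^T\in E_\mu$, let $\varphi$ solve the adjoint system
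$$
-\partial_t\varphi+A\varphi+\mathbb P\mc L_{\bu}^*\varphi=0,\qquad\varphi(T)=\varphi^T,
$$
where $\mathbb P$ is the projection onto $\mc H$. The energy estimate gives $\|\varphi(t)\|\leq2\|\varphi^T\|$. The value $\varphi(t_{i-1})$ depends only on $\bu_1,\dots,\bu_{i-1}$. For $\bc=\sum\alpha_i\bc_i$, the solution of \eqref{lin} satisfies
\begin{equation}\label{dual}
\langle w(T),\varphi^T\rangle=\langle w_0,\varphi(0)\rangle+\sum_i\alpha_iO_i(\varphi^T),\qquad O_i(\varphi^T):=\langle W(\bu_i,\bc_i),\varphi(t_{i-1})\rangle .
\end{equation}

\medskip\noindent\underline{Step 1: Each state can be observed on many intervals.} Let $\|\varphi^T\|=1$. The difference $\varphi-\varphi^0$ solves the adjoint system with source $-\mathbb P\mc L_{\bu}^*\varphi^0$ and zero final value. Lemma \ref{free}(c) gives $\|\varphi(t)-\varphi^0(t)\|\leq\mu^{C-b}\mm$. By parabolic smoothing,
$$
|e^{-t_*A}\varphi(t_{i-1})-\varphi^0(t_i)|_*\leq\mu^{C-b}\mm,
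$$
with $C$ independent of $b$. We fix $b=C+1$. By Lemma \ref{free}(a) and (b), there are at least $\mu^3$ indices $i$ for which
$$
|e^{-t_*A}\varphi(t_{i-1})|_*\geq\mm/4>e^{-\mu^{0.7}},
$$
whatever the admissible swirls already chosen. For each of these indices, Proposition \ref{key} shows that some admissible pair on $I_i$ would give $|O_i(\varphi^T)|>e^{-\mu^{0.9}}$.

\medskip\noindent\underline{Step 2: One choice for all states.} Put $\varepsilon=\frac12e^{-\mu^{0.9}}$ and consider the quadratic forms $\mc G_i=\varepsilon^2\|\cdot\|^2+\sum_{j\leq i}O_j^2$ on $E_\mu$. We choose the pairs for $i=1,2,\dots$ in turn. If some admissible pair gives $\det\mc G_i\geq2\det\mc G_{i-1}$, we take it. Otherwise we take the zero pair. The eigenvalues of $\mc G_i$ lie in $[\varepsilon^2,C\mu^7]$ and $\dim E_\mu\leq C\mu$, so the first case occurs at most $C\mu^{1.9}$ times.

We claim that
\begin{equation}\label{obs}
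\sum_iO_i(\varphi^T)^2\geq\varepsilon^2\|\varphi^T\|^2\qquad(\varphi^T\in E_\mu).
\end{equation}
Otherwise some unit vector satisfies $\mc G_i(\varphi^T)\leq2\varepsilon^2$ for all $i$. The formula for the determinant of a rank-one perturbation and the Cauchy--Schwarz inequality give, for every linear form $O$,
$$
\frac{\det(\mc G_{i-1}+O^2)}{\det\mc G_{i-1}}\geq1+\frac{O(\varphi^T)^2}{\mc G_{i-1}(\varphi^T)}.
$$
By Step 1, the first case would then occur at least $\mu^3$ times, a contradiction.

By \eqref{obs} and duality, there are $\alpha_i$ with $(\sum\alpha_i^2)^{1/2}\leq2\|w_0\|/\varepsilon$ such that the right-hand side of \eqref{dual} vanishes for all $\varphi^T\in E_\mu$. The translated pairs have disjoint supports, so the bounds of Theorem \ref{thlin} hold. \qed

\section{Observation through the boundary layer}\label{seclayer}
In this section we prove Proposition \ref{key}. We set $\varphi(t)=e^{-(t_*-t)A}\varphi^*$.

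Given an input $(\xi,0)$, let $w^0$ solve \eqref{lin} with $\bu=0$ and $w_0=0$, and put $z^0=w^0-\xi'$. Given swirls $\bu_1,\dots,\bu_m$, define successively
\begin{equation}\label{chain}
\partial_tz^i+Az^i=-\mathbb P\mc L_{\bu_i}z^{i-1},\qquad z^i(0)=0\qquad(1\leq i\leq m),
\end{equation}
and
\begin{equation}\label{Lambda}
\Lambda(\xi;\bu_1,\dots,\bu_m)=\langle z^m(t_*),\varphi^*\rangle=-\int_0^{t_*}\langle\mc L_{\bu_m}z^{m-1},\varphi\rangle\,dt.
\end{equation}
This expression is linear in each argument. Moreover $\Lambda(\xi;\bu,\dots,\bu)$ is the coefficient of $\beta^m$ in $\langle W(\beta\bu,(\xi,0)),\varphi^*\rangle$. We shall evaluate $\Lambda$ on a train of short pulses.

\subsection{The pulses}
Fix two even nonnegative functions of Gevrey class 2. The first, $\chi$, is supported in $(-1,1)$ and equals 1 on $[-1/2,1/2]$. The second, $\hat f\not\equiv0$, is supported in $\{1\leq|\zeta|\leq2\}$. Put
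$$
f(s)=\int\hat f(\zeta)e^{i\zeta s}d\zeta,\quad\pp=\sqrt{i\zeta}\ \ (\operatorname{Re}\pp>0),\quad R=\mu^3,\quad L=R^{12},\quad\Theta=\mu L,\quad s_j=(2j+1)L.
$$
We use the variables $t=\eta^2s$ and $r=1+\eta y$. The thickness $\eta$ ranges over $[\eta_0/2,\eta_0]$, where $\eta_0=\mu^{-b'}$. The constant $b'$ is chosen last, large compared with $b$ and with the exponents that appear in the construction below.

Let $\mathsf a_0=1$ and $\mathsf a_{k+1}=\frac{4-(2k+1)^2}{8(k+1)}\mathsf a_k$. These are the coefficients of Hankel's expansion of the Bessel function $K_1$, and $|\mathsf a_k|\leq k!$. Define
$$
V_\eta(s,y)=\chi\Big(\frac sR\Big)\chi\Big(\frac yR\Big)\,r^{-1/2}\sum_{k=0}^\mu\mathsf a_k\Big(\frac\eta r\Big)^k\int\hat f(\zeta)\,\pp^{-k}e^{i\zeta s-\pp y}\,d\zeta .
$$
The function $\pp^{-k}e^{-\pp y}$ is holomorphic in $\zeta$ and bounded by $2^ke^{-y/2}$ in a fixed neighbourhood of the support of $\hat f$. The integral and its derivatives of order at most two are therefore bounded by $C2^ke^{-y/2-c\sqrt{|s|}}$.

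Apply the heat operator for swirls, $\partial_s-\partial_y^2-\eta r^{-1}\partial_y+\eta^2r^{-2}$, to $V_\eta$. By the recurrence on $\mathsf a_k$ the sum telescopes and leaves $O((\mu\eta)^\mu)$. The derivatives of the cutoffs contribute $O(e^{-c\mu^{3/2}})$. Hence, if
$$
\bu_{(j)}=\eta^{-2}V_\eta(s-s_j,y)\,e_\theta\qquad(0\leq j\leq\mu^{0.85}),
$$
then $\eta^7\bu_{(j)}$ is admissible. Furthermore, $V_\eta$ is holomorphic in $\eta$ for $|\eta|\leq\mu^{-4}$, and in this disk
\begin{equation}\label{Vbound}
|\partial_{s,y}^\alpha V_\eta|\leq\mu^{C(1+|\alpha|)}\qquad(|\alpha|\leq2\mu^2).
\end{equation}

Let $2\leq m\leq\mu^{0.85}$, write $m=2k+m_0$ with $m_0\in\{0,1\}$, and let $e\in\{e_1,e_2\}$. Put $f_0=\chi$ and $f_1=\chi(\cdot/R)f$. We take $\xi(0)=0$ and
$$
\xi'(t)=f_{m_0}(s-s_0)\,e\qquad(0\leq t\leq t_*/4).
$$
We then bring $\xi$ back to zero by a cutoff in $(t_*/4,t_*/2)$. This happens after all the pulses, since $\eta^2\Theta<t_*/4$. The input $\eta^3(\xi,0)$ is admissible. Finally, we denote by $\Lambda_m(\eta)$ the value of \eqref{Lambda} for the list
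\begin{equation}\label{list}
\bu_{(1)},\bu_{(1)},\bu_{(2)},\bu_{(2)},\dots,\bu_{(k)},\bu_{(k)},\quad\text{preceded by $\bu_{(0)}$ if $m_0=1$.}
\end{equation}
The $i$-th entry of this list is written $\bu_{(j(i))}$.

\subsection{A computation on the half-line}
With $V_0=V_\eta|_{\eta=0}$, define
$$
\mc B(s)\uu=V_0(s,y)\,\uu(y)-\partial_yV_0(s,y)\int_0^y\uu .
$$
Let $\uu^0=f_{m_0}(s-s_0)-Z$, where $Z$ solves the heat equation on $y>0$ with boundary value $f_{m_0}(s-s_0)$ and zero initial value. For $i\geq1$, let
\begin{equation}\label{flat}
(\partial_s-\partial_y^2)\uu^i=\mc B(s-s_{j(i)})\uu^{i-1},\qquad\uu^i|_{y=0}=0,\qquad\uu^i|_{s=0}=0 .
\end{equation}

\begin{Lemma}\label{lemflat}
For $l=1,2$, the number $\gamma_l=\iint y^l\,\mc B(s-s_k)\uu^{m-1}\,dy\,ds$ satisfies $|\gamma_l|\geq\mu^{-Cm}$.
\end{Lemma}
\begin{proof}
\underline{Step 1: One pulse.} Let $S$ be the Dirichlet heat semigroup on $(0,\infty)$. For a function $\uu(s,y)$, set
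$$
Q[\uu](s)=\mc B(s)\int_{-R}^sS(s-s')\mc B(s')\uu(s')\,ds',\qquad\kappa_l=\iint y^lQ[y]\,dy\,ds\quad(l=1,2).
$$
The function $Q[\uu]$ is supported in $\{|s|,y\leq R\}$. It is bounded by $CR^3$ times the supremum of $|\uu|$ on that set.

We show that $\kappa_1$ and $\kappa_2$ have positive limits as $\mu\to\infty$. By dominated convergence, the limits are obtained by replacing $V_0$ with $\int\hat fe^{i\zeta s-\pp y}d\zeta$. At the frequency $\zeta$, the function $\mc By$ is then $(y+\pp y^2/2)e^{-\pp y}$. The corresponding solution of the Dirichlet heat equation is
$$
Z_\zeta(y)=\Big(\frac{y^3}{12}+\frac{3y^2}{8\pp}+\frac{3y}{8\pp^2}\Big)e^{-\pp y}.
$$
Integration in $s$ pairs the frequency $\zeta$ with $-\zeta$. By Plancherel's formula and scaling,
$$
\kappa_l\to2\pi\,(\operatorname{Re}K_l)\int\hat f(\zeta)^2|\zeta|^{-(l+4)/2}d\zeta,\qquad
K_l=\int_0^\infty y^le^{-\bar\pp y}\Big(Z_1+\bar\pp\int_0^yZ_1\Big)dy,
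$$
where now $\pp=e^{i\pi/4}$. The moments $M_l=\int_0^\infty y^le^{-\bar\pp y}Z_1\,dy$ are
$$
M_0=\frac{5-6i}{16},\qquad M_1=\frac{17-15i}{16\sqrt2},\qquad M_2=\frac{38-27i}{16}.
$$
Fubini's theorem gives $K_1=2M_1+\pp M_0$ and $K_2=2M_2+2\pp M_1+2iM_0$. Therefore
$$
\operatorname{Re}K_1=\frac{45}{16\sqrt2}>0,\qquad\operatorname{Re}K_2=\frac{15}2>0.
$$

We also set $\kappa_0=-\int\chi$ if $m_0=0$, and $\kappa_0=\iint y\,\mc B(s-s_0)\uu^0\,dy\,ds$ if $m_0=1$. In the second case the same computation applies with $1-e^{-\pp y}$ in place of $Z_1$. Since
$$
\operatorname{Re}\int_0^\infty(2y+\pp)e^{-\bar\pp y}(1-e^{-\pp y})\,dy=-\frac32,
$$
the number $\kappa_0$ has a nonzero limit in both cases.

\medskip\noindent\underline{Step 2: The train of pulses.} Let $S(s,y,y')$ be the kernel of $S(s)$. Put $D(y)=\partial_{y'}S(L,y,0)$, so that $\|D\|=cL^{-3/4}$ in $L^2(0,\infty)$. The kernel is odd in $y'$. Taylor's formula and scaling thus give
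\begin{equation}\label{kernel}
\|S(L+s,\cdot,y')-y'D\|\leq CR^3L^{-1}\|D\|\qquad(|s|,y'\leq R).
\end{equation}
Let $X_j=\uu^{2j+m_0}(s_j+L,\cdot)$. Then $\|X_0-\kappa_0D\|\leq CR^{-2}\|D\|$. For $m_0=1$ this follows from Duhamel's formula and \eqref{kernel}. For $m_0=0$ it holds because $\partial_{y'}S(s,y,0)$ is the Poisson kernel of the heat equation.

After time $s_j+R$, the function $\uu^{2j+m_0}$ evolves freely. For $|s|,y\leq R$, \eqref{kernel} and the symmetry of the kernel yield
\begin{equation}\label{nearwall}
\uu^{2j+m_0}(s_{j+1}+s,y)=\langle X_j,D\rangle\,y+O\big(R^3L^{-1}\|D\|\,\|X_j\|\big).
\end{equation}
The source of $\uu^{2j+2+m_0}$ is $Q$ applied to this function. Using \eqref{kernel} once more and $L=R^{12}$, we obtain
$$
\|X_{j+1}-\kappa_1\langle X_j,D\rangle D\|\leq CR^{-2}\|D\|^2\|X_j\|.
$$
Up to the factor $\kappa_1\|D\|^2$, the map $X_j\mapsto X_{j+1}$ is thus within $CR^{-2}$ of the orthogonal projection onto $D$. As $kR^{-2}\to0$,
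$$
X_{k-1}=\kappa_0(\kappa_1\|D\|^2)^{k-1}\big(D+o(\|D\|)\big)\quad\text{in }L^2(0,\infty).
$$
By \eqref{nearwall} with $j=k-1$, we get $\gamma_l=\kappa_0\kappa_1^{k-1}\|D\|^{2k}(\kappa_l+o(1))$, uniformly in $m$.
\end{proof}

\subsection{Expansion in the thickness of the layer}
The leading term in $\eta$ is not accurate enough, because we must detect exponentially small quantities while $\eta$ is only a power of $1/\mu$. We show instead that $\eta^{-2}\Lambda_m$ is exponentially close to a holomorphic function of $\eta$.

We first truncate $\varphi$. We remove the eigenvalues larger than $\mu^{10}$ and then, for $r\leq1+d$, the harmonics $|n|>\mu^6$. By Lemma \ref{eig}(b), the stream function changes by $O(e^{-\mu})$ in $C^3$ for $t\leq t_*/2$. By \eqref{rep} and Lemma \ref{eig}(a), the truncated field $\varphi^\flat$ is holomorphic in $(t,r)$ and bounded by $\mu^C$ for $|t|\leq t_*/2$, $|r-1|\leq\mu^{-7}$. From now on $\tau$ and $\sigma$ denote the boundary data of $\varphi^\flat(0)$. They are bounded by $\mu^C$ and differ from those of $\varphi(0)$ by $O(e^{-\mu})$. In the rescaled variables,
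\begin{equation}\label{taylorphi}
\varphi^\flat_\theta=\eta\,\tau y+\tfrac12\eta^2\sigma y^2+O(\eta^3),\qquad\varphi^\flat_r=-\tfrac12\eta^2y^2\partial_\theta\tau+O(\eta^3).
\end{equation}

\begin{Lemma}\label{wkb}
There is a function $\tilde\Lambda_m$, holomorphic and bounded by $\mu^{Cm}$ for $|\eta|<2\eta_0$, such that $|\eta^{-2}\Lambda_m-\tilde\Lambda_m|\leq e^{-\mu/2}$ on $[\eta_0/2,\eta_0]$ and
\begin{equation}\label{c01}
\tilde\Lambda_m(0)=\gamma_1\int_0^{2\pi}\tau\,(-\partial_\theta)^mU^e\,d\theta,\qquad
\tilde\Lambda_m'(0)=\frac{\gamma_2}2\int_0^{2\pi}\sigma\,(-\partial_\theta)^mU^e\,d\theta+\int_0^{2\pi}\tau\,\mc E_m\,d\theta .
\end{equation}
The function $\mc E_m$ is periodic, holomorphic and bounded by $\mu^{Cm}$ in a strip $|\operatorname{Im}\theta|<c$.
\end{Lemma}
\begin{proof}
\underline{Step 1: Formal expansion.} A conformal map of $\mc F$ onto an annulus extends across the analytic boundary. Its argument $\vartheta$ is therefore an analytic parameter on each component of $\partial\mc F$. Near $\partial\mc F$ we use the distance $\varrho=\eta y$ to the boundary and the parameter $\vartheta$ of the nearest boundary point. Then
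$$
\Delta_\eta:=\eta^2\Delta=\partial_y^2+\eta\,l_1\partial_y+\eta^2(l_2\partial_\vartheta+l_3\partial_\vartheta^2).
$$
The coefficients $l_i(\vartheta,\varrho)$ are holomorphic and bounded for $|\operatorname{Im}\vartheta|<3\rho_0$ and $|\varrho|<2d$, provided $\rho_0$ and $d$ are small.

For $0\leq s\leq\Theta$ and $0\leq i<m$, we look for $z^i=\nabla^\perp\psi^i$ in the form
\begin{equation}\label{ansatz}
\psi^i\sim\sum_{j\geq0}\eta^j\Big(H^i_j(s,x)+\eta\,\chi(\varrho/d)\,B^i_j(s,\vartheta,y)\Big).
\end{equation}
Here $H^i_j$ is harmonic with zero flux through $\Gamma$, and $B^i_j$ decays as $y\to\infty$. Let $\psi_*=f_{m_0}(s-s_0)\,e^\perp\cdot x$ near $\partial\Omega$ and $\psi_*=0$ near $\Gamma$. With $B^i_{-1}=0$, the boundary conditions become
\begin{equation}\label{bcs}
H^i_j=\delta_{i0}\delta_{j0}\psi_*-B^i_{j-1}|_{y=0},\qquad
\partial_yB^i_j|_{y=0}=\partial_\varrho\big(\delta_{i0}\delta_{j0}\psi_*-H^i_j\big)\qquad\text{on }\partial\mc F.
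\end{equation}
On $\partial\Omega$ the first identity is imposed up to a function of $s$, which is fixed by the flux condition.

Put $B^i=\sum_j\eta^jB^i_j$ and $V=V_\eta(s-s_{j(i)},y)$. Near $\Gamma$, the curl of \eqref{chain} reads
\begin{equation}\label{vort}
(\partial_s-\Delta_\eta)\Delta_\eta B^i=-\frac1r\,\partial_\theta\Big(V\Delta_\eta\Psi^{i-1}-\Psi^{i-1}\,\partial_y\big(\partial_yV+\eta V/r\big)\Big),\qquad\Psi^{i-1}=\psi^{i-1}/\eta .
\end{equation}
The right-hand side is replaced by zero near $\partial\Omega$, and also when $i=0$. We expand the coefficients and the functions $H^{i-1}_j$ in powers of $\varrho=\eta y$. The series $\Psi^{i-1}$ has no negative power of $\eta$, since $H^{i-1}_0=0$ on $\Gamma$. By \eqref{bcs}, its coefficient of order $j$ involves only the $H^{i-1}_{j'}$ and $B^{i-1}_{j'}$ with $j'\leq j$. At order $j$, equation \eqref{vort} takes the form $\partial_y^2(\partial_s-\partial_y^2)B^i_j=F^i_j$, where $F^i_j$ is already known. We determine $H^i_j$ from \eqref{bcs}. We then integrate $F^i_j$ twice from $y=\infty$ and solve the heat equation for $B^i_j$, with the Neumann condition \eqref{bcs} and zero initial value.

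Near $\Gamma$, every $B^i_j$ has zero mean in $\theta$. This follows by induction: $\Delta_\eta$ commutes with rotations, the right-hand side of \eqref{vort} is a $\theta$-derivative, and the Neumann data have zero mean.

At leading order, $H^0_0=f_{m_0}(s-s_0)\Psi^e$ with $\Psi^e$ as in \eqref{potential}, and $H^i_0=0$ for $i\geq1$. Integrating \eqref{vort} once in $y$ and comparing with \eqref{flat}, we find near $\Gamma$
\begin{equation}\label{leading}
\Psi^i|_{\eta=0}=(-\partial_\theta)^iU^e(\theta)\int_0^y\uu^i(s,y')\,dy' .
\end{equation}

\medskip\noindent\underline{Step 2: Bounds on the profiles.} Let $P$ be a large fixed power of $\mu$. Consider functions $F(s,\vartheta,y)$ that vanish near $s=0$. We say that $F$ has \emph{rank} $q\leq\mu^2/2$ if it is holomorphic in $|\operatorname{Im}\vartheta|<\rho_0(2-q/\mu^2)$ and satisfies there
$$
|\partial_{s,y}^\alpha F|\leq P^{q+|\alpha|}(1+y/P)^{q-\mu^2}\qquad(|\alpha|\leq\mu^2-q,\ \ 0\leq s\leq\Theta,\ \ y\geq0).
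$$
For functions of $(s,\vartheta)$ we use the same definition without the weight. The operations of Step 1 act as follows.
\begin{itemize}
\item The rank increases by at most $C$ under $\partial_s$, $\partial_y$, $\partial_\vartheta$ (by Cauchy's estimate), multiplication by $y$, integration from $y=\infty$, restriction to $y=0$, and sums of at most $P$ terms.
\item Multiplication by the coefficient of $\eta^k$ in $l_i(\vartheta,\eta y)$, in $1/r$, or in $V$ and its first two derivatives increases the rank by at most $C(k+1)$. This follows from \eqref{Vbound} and Leibniz's formula, since $(P+\mu^C)^{|\alpha|}\leq CP^{|\alpha|}$. Multiplication by a coefficient of $V$ also supplies the weight, as $V$ is supported in $y\leq R$.
\item Solving $(\partial_s-\partial_y^2)B=F$ with $\partial_yB|_{y=0}=G$ increases the rank by at most $C$. Indeed, adding $Ge^{-y}$ to $B$ reduces to $G=0$. The ratio of the weights at $y$ and $y'$ is at most $e^{\mu^2|y-y'|/P}$, and $\mu^4\Theta\leq P^2$. The Neumann heat kernel therefore bounds $\partial_s^kB$ and $\partial_y\partial_s^kB$ with the loss of a factor $C\Theta$. Higher derivatives follow from $\partial_y^2B=\partial_sB-F$.
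\item If a harmonic function has boundary values of rank $q$, its $k$-th Taylor coefficient in $\varrho$ has rank at most $q+C(k+1)$. Indeed, Fourier series in the annulus show that it is holomorphic for $|\varrho|<c\mu^{-2}$ and $\vartheta$ in the strip of rank $q+1$, with the loss of a factor $C\mu^2$.
\end{itemize}
A contribution to $(H^i_j,B^i_j)$ comes either from the indices $(i,j-k)$ with $k\geq1$, or from $(i-1,j-k)$ with $k\geq0$. In both cases the rank increases by at most $C(k+1)$. By induction, $B^i_j$ and the boundary values of $H^i_j$ have rank at most $C(i+j+1)$ for $i,j\leq\mu$. These ranks stay far below $\mu^2/2$.

\medskip\noindent\underline{Step 3: The remainder.} Let $\psi^i_\app$ be the sum of the terms $j\leq\mu$ in \eqref{ansatz}, minus $\eta^{\mu+1}\chi(\varrho/d)B^i_\mu(s,\vartheta,0)$. Then $z^i_\app=\nabla^\perp\psi^i_\app$ satisfies the same initial and boundary conditions as $z^i$. Let
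$$
\mc R^i=(\partial_t-\Delta)z^i_\app+\mc L_{\bu_{(j(i))}}z^{i-1}_\app,
$$
the last term being absent for $i=0$. The function $\curl\mc R^i$ consists of Taylor remainders of order $\mu$ and of cutoff terms supported in $y\geq d/(2\eta)$. By Step 2 it is bounded by $\eta^{-C}(P^C\eta)^\mu\leq\eta^{\mu/2}$. On $\Gamma$ we have $\mc R^i\cdot e_\theta=-\partial_r\Delta\psi^i_\app$, which has zero mean. Writing test fields in $\mc V$ through stream functions that vanish on $\partial\Omega$, we deduce $\|\mc R^i\|_{\mc V'}\leq C\eta^{\mu/2}$.

Let $\varepsilon_i$ be the norm of $z^i-z^i_\app$ in $L^2(0,\eta^2\Theta;\mc V)$. The energy estimate gives $\varepsilon_i\leq C\eta^{\mu/2}+C\eta^{-3}\varepsilon_{i-1}$, with $\varepsilon_{-1}=0$. As $m\leq\mu^{0.85}$, it follows that $\varepsilon_{m-1}\leq\eta^{\mu/3}$.

\medskip\noindent\underline{Step 4: Conclusion.} Replace $z^{m-1}$ by $z^{m-1}_\app$ and $\varphi$ by $\varphi^\flat$ in \eqref{Lambda}, and set
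$$
\tilde\Lambda_m(\eta)=-\iiint\big(\eta^2\mc L_{\bu_{(k)}}z^{m-1}_\app\big)\cdot\frac{\varphi^\flat}\eta\ (1+\eta y)\,dy\,d\theta\,ds .
$$
The integral is over $y\leq R$ and $|s-s_k|\leq R$. By Step 2 and \eqref{taylorphi}, the integrand is holomorphic and bounded by $\mu^{Cm}$ for $|\eta|<2\eta_0$. By Step 3, the difference with $\eta^{-2}\Lambda_m$ is at most $\eta^{-C}(\eta^{\mu/3}+\mu^{Cm}e^{-\mu})\leq e^{-\mu/2}$.

By \eqref{defL} and \eqref{leading}, the $e_\theta$ component of the first factor at $\eta=0$ is
$$
-\big((-\partial_\theta)^mU^e\big)\,\mc B(s-s_k)\uu^{m-1}.
$$
Together with \eqref{taylorphi}, this gives $\tilde\Lambda_m(0)$ and the term of $\tilde\Lambda_m'(0)$ that contains $\sigma$. All the other terms of $\tilde\Lambda_m'(0)$ are integrals of $\tau$ or $\partial_\theta\tau$ against functions of rank at most $Cm$. After an integration by parts in $\theta$ they define $\mc E_m$. Its strip of holomorphy is fixed, because $\theta\mapsto\vartheta$ is a fixed analytic diffeomorphism.
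\end{proof}

\subsection{Proof of Proposition \ref{key}}
\noindent\underline{Step 1: The numbers $\Lambda_m$ are small.} Let $\bu$ and $\bc=(\xi,0)$ be admissible. By \eqref{maxreg}, the function $\beta\mapsto\langle W(\beta\bu,\bc),\varphi^*\rangle$ is holomorphic and bounded by $C$ for $|\beta|<2$. By \eqref{hyp} it is at most $e^{-\mu^{0.9}}$ on $[-1,1]$. From \eqref{two} and Cauchy's estimate on $|\beta|=1$, we get
$$
|\Lambda(\xi;\bu,\dots,\bu)|\leq e^{-c\mu^{0.9}}.
$$
Admissible swirls form a convex symmetric set. The polarization formula thus gives, for admissible $\bu_1,\dots,\bu_m$,
$$
\Big|\sum_{\pi\in\mathfrak S_m}\Lambda(\xi;\bu_{\pi(1)},\dots,\bu_{\pi(m)})\Big|\leq m^me^{-c\mu^{0.9}}.
$$
We apply this to the list \eqref{list} multiplied by $\eta^7$ and to the input $\eta^3(\xi,0)$. By causality in \eqref{chain}, a term vanishes as soon as one swirl is supported earlier than its predecessor. Only the $2^k$ permutations that leave the list unchanged remain. Since $m\log\mu=o(\mu^{0.9})$,
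$$
|\Lambda_m(\eta)|\leq\eta^{-7m-3}m^me^{-c\mu^{0.9}}\leq e^{-c\mu^{0.9}/2}\qquad(\eta_0/2\leq\eta\leq\eta_0).
$$
Lemma \ref{wkb}, and \eqref{two} in the variable $\eta/\eta_0$, now give
\begin{equation}\label{small}
|\tilde\Lambda_m(0)|+|\tilde\Lambda_m'(0)|\leq e^{-c\mu^{0.9}}\qquad(2\leq m\leq\mu^{0.85}).
\end{equation}

\medskip\noindent\underline{Step 2: The function $\tau$.} The periodic function
$$
F(\alpha)=\int_0^{2\pi}\tau(\theta)\,(U^e)''(\theta+\alpha)\,d\theta
$$
is holomorphic and bounded by $\mu^C$ in a fixed strip. By \eqref{c01}, \eqref{small} and Lemma \ref{lemflat}, its derivatives at $0$ of order at most $\mu^{0.85}-2$ are bounded by $e^{-c\mu^{0.9}}$. Taylor's formula gives $|F|\leq e^{-c\mu^{0.85}}$ in a fixed neighbourhood of $0$. By \eqref{two}, the same bound holds on $\R$ with a smaller $c$. The Fourier coefficients of $F$ are $-2\pi n^2U^e_n\tau_{-n}$. Taking $e=e_1,e_2$ and using $0\in\mc S_1$, we obtain
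\begin{equation}\label{tausmall}
|\tau_n|\leq e^{-c\mu^{0.85}}\qquad(1\leq|n|\leq\mu^{0.8}).
\end{equation}
This also holds for $n=0$. Indeed, Green's formula gives
$$
\langle W(0,(0,\omega)),\varphi^*\rangle=2\pi\int\omega(t)\,\tau_0[\varphi(t)]\,dt,
$$
and $|\partial_t\tau_0[\varphi(t)]|\leq\mu^C$ for $t\leq t_*/2$. Take $\omega=c\varepsilon^2\chi(t/\varepsilon-1)$ with $\varepsilon=e^{-\mu^{0.9}/4}$. Then \eqref{hyp} yields $|\tau_0|\leq\mu^C\varepsilon$.

\medskip\noindent\underline{Step 3: The function $\sigma$.} Let now $2\leq m\leq\mu^{0.75}$. The Fourier coefficients of $\mc E_m$ are bounded by $\mu^{Cm}e^{-c|n|}$, so Step 2 gives $|\int\tau\mc E_m|\leq e^{-c\mu^{0.8}}$. By \eqref{c01}, \eqref{small} and Lemma \ref{lemflat},
$$
\Big|\int_0^{2\pi}\sigma\,\partial_\theta^mU^e\,d\theta\Big|\leq e^{-c\mu^{0.8}}.
$$
The argument leading to \eqref{tausmall} then gives $|\sigma_n|\leq e^{-c\mu^{0.75}}$ for $1\leq|n|\leq\mu^{0.7}$. The case $n=0$ follows from \eqref{mean}. Hence $|\varphi(0)|_*\leq e^{-c\mu^{0.75}}+Ce^{-\mu}\leq e^{-\mu^{0.7}}$. \qed

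\section{The set of final positions}\label{secS}
We prove Theorem \ref{thS}. We identify $x$ with $z=x_1+ix_2$, and let $\iota(z)=h+a^2/(\bar z-\bar h)$ be the inversion in $\partial B(h,a)$. If $\fg$ is harmonic in $\Omega$, then $\fg-\fg\circ\iota$ is harmonic in $\mc F(h)$, vanishes on the circle and has zero flux (Milne-Thomson's circle theorem). If moreover $\fg-\fg\circ\iota-e^\perp\cdot x$ is constant on $\partial\Omega$, then $\Psi^e=\fg-\fg\circ\iota$ and
\begin{equation}\label{Un}
U^e_n=2na^{n-1}\,\frac{\partial_z^n\fg(h)}{n!}\qquad(n\geq1).
\end{equation}

\medskip\noindent\underline{Step 1: Circular containers.} We may assume that $a=1$, $h=0$ and $\Omega=B(-\beta,\rho)$, with $\beta>0$ and $\rho>1+\beta$. On $\partial\Omega$ we have
$$
\iota(z)=M(z):=\frac{z+\beta}{\rho^2-\beta^2-\beta z}.
$$
The map $M$ is holomorphic near $\overline\Omega$ and sends $\overline\Omega$ into $B(0,1)\Subset\Omega$. Its iterates $M^{\circ k}$ therefore converge geometrically to a constant. The function $G=\sum_{k\geq0}(M^{\circ k}-M^{\circ k}(0))$ is such that $G-G\circ M-z$ is constant. We can thus take $\fg=\operatorname{Im}G$ for $e=e_1$. The map $M$ sends $[0,1]$ into itself and all its derivatives are positive there. All its iterates thus have nonnegative Taylor coefficients at $0$, and
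$$
\frac{G^{(n)}(0)}{n!}\geq\frac{M^{(n)}(0)}{n!}\geq\Big(\frac\beta{\rho^2-\beta^2}\Big)^{n+1}.
$$
By \eqref{Un}, $h\in\mc S_a$.

\medskip\noindent\underline{Step 2: Analytic dependence in a general container.} The set $\mc O=\{(a,h)\in\R\times\Omega\ ;\ |a|<\dist(h,\partial\Omega)\}$ is open and connected. Identify $\fg\in C(\partial\Omega;\mathbb C)$ with its harmonic extension, and put
$$
\mc K_{a,h}\,\fg=(\fg\circ\iota-\fg(h))|_{\partial\Omega}.
$$
This operator only evaluates $\fg$ on a compact subset of $\Omega$. It is therefore compact and depends analytically on $(a,h)\in\mc O$. It is $O(a^2)$ as $a\to0$.

The operator $I-\mc K_{a,h}$ is injective. Indeed, if $\fg=\mc K_{a,h}\fg$ and $a\neq0$, then $\fg-\fg\circ\iota$ solves \eqref{potential} with $e=0$ and so vanishes. By \eqref{Un}, applied to $\fg$ and $\bar\fg$, the function $\fg$ is constant. Hence $\fg=\mc K_{a,h}\fg=0$. By the Fredholm alternative we can define
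$$
\fg_{a,h}=(I-\mc K_{a,h})^{-1}z,\qquad A_n(a,h)=\partial_z^n\fg_{a,h}(h)/n!\,.
$$
Since $z=(-e_2^\perp+ie_1^\perp)\cdot x$, formula \eqref{Un} gives $|U^{e_1}_n|+|U^{e_2}_n|\geq2na^{n-1}|A_n|$ for $a>0$. The functions $A_n$ extend holomorphically to a connected neighbourhood $\tilde{\mc O}\subset\mathbb C^3$ of $\mc O$ that does not depend on $n$. By Cauchy's estimate they are bounded by $C^n$ on each compact subset of $\tilde{\mc O}$.

\medskip\noindent\underline{Step 3: A lower bound near $a=0$.} We have $A_1(0,h)=1$. Let $n\geq2$, and let $F$ be a Riemann map of $\Omega$ with $F(h_*)=0$. The coefficient of $a^2$ in $\fg_{a,h}$ is the harmonic extension of $1/(\bar z-\bar h)=-\partial_{\bar h}\log|z-h|^2$. The harmonic extension of $\log|z-h|^2$ is
$$
\log\Big|\frac{z-h}{F(z)-F(h)}\Big|^2+\log\big|1-F(z)\overline{F(h)}\big|^2 .
$$
The coefficient of $a^2$ in $\partial_z\fg_{a,h}$ is therefore
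$$
\frac{F'(z)\overline{F'(h)}}{(1-F(z)\overline{F(h)})^2}=\overline{F'(h)}\,\sum_{j\geq0}\overline{F(h)}^{\,j}\,\partial_z\big(F(z)^{j+1}\big).
$$
In $\tilde{\mc O}$ the variables $h$ and $\bar h$ are independent. Fix $h=h_*$ and let $\bar h$ vary, so that $\varpi=\overline{F(h)}$ describes a small disk centred at $0$. The coefficient of $a^2$ in $A_n$ is then $\overline{F'(h)}$ times a polynomial in $\varpi$ of degree $n-1$, with leading coefficient $F'(h_*)^n$. Cauchy's estimates in $a$ and $\varpi$ show that $\sup|A_n|\geq c^n$ on a fixed compact subset of $\tilde{\mc O}$.

\medskip\noindent\underline{Step 4: Almost every point.} Let $B\subset\mc O$ be a small closed ball. By Steps 2 and 3 and by \eqref{two}, there is $x_n\in B$ with $|A_n(x_n)|\geq c^n$. We use Cartan's estimate \cite[Lecture 11]{Levin} in the following form. If a holomorphic function of one variable is bounded by $C^n$ in a disk and has modulus at least $c^n$ at the centre, then for $\varepsilon\in(0,1/2)$ its modulus is at least $\varepsilon^{C'n}$ in a fixed smaller disk, outside disks whose radii have sum at most $\varepsilon$.

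We apply this on each line through $x_n$, with $\varepsilon=(n+1)^{-2}$, and integrate in polar coordinates. This gives
$$
\operatorname{meas}\big\{(a,h)\in B\ ;\ |A_n(a,h)|<(n+1)^{-2C'n}\big\}\leq C(n+1)^{-2}.
$$
By the Borel--Cantelli lemma, almost every point of $B$ lies in only finitely many of these sets. In addition, the zero set of each $A_n$ has measure zero. Hence $h\in\mc S_a$ for almost every $(a,h)\in\mc O$ with $a>0$. Fubini's theorem completes the proof. \qed

\end{document}
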